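\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zz}{^{\mathrm{T}}}
\newcommand{\ff}{_{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\allowdisplaybreaks

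\begin{document}
\title{On Delocalization at the Fermi Level in\\ Convex Discretized Kohn-Sham Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\textbf{Abstract.}
Much of the analysis of the discretized Kohn-Sham (KS) equation assumes a spectral gap at the
Fermi level. For a disordered system one hopes to replace the gap by Anderson localization. We
show that self-consistency obstructs this. We work at zero temperature on an infinite grid, with
an ergodic ionic potential that is bounded (square integrable if there is no Coulomb term). The
sum of the Hartree and local exchange correlation energies is assumed to be uniformly convex,
which excludes Dirac exchange. On a chain, or a wire of any finite cross-section, we prove that
for almost every filling the smallest nonnegative Lyapunov exponent vanishes at the Fermi level,
the entanglement entropy of a long segment diverges, and the density matrix is not
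$O(|x-y|^{-a})$ for any $a>1$. The disorder may be arbitrarily strong and the interaction
arbitrarily weak. For a Coulomb chain with an i.i.d.\ potential this holds at every filling. On
$\Z^d$, $d\ge2$, for almost every filling, a Wegner bound at the Fermi level forces the $d$th
moment of the squared density matrix to be infinite. Finally, for on-site repulsion and an i.i.d.\
potential with a positive probability density, in every dimension and at every filling, the
response of the density matrix to a change of potential at one site does not decay exponentially
uniformly in the size of the change.
}

\section{Introduction}\label{sec:intro}
On a finite difference grid with $n$ points, $p$ occupied orbitals form a matrix
$X\in\R^{n\times p}$ with $X\zz X=I$. The density matrix is $XX\zz$, and its diagonal
$\rho=\diag(XX\zz)$ is the charge density. After a rescaling, the Kohn-Sham (KS) energy with a
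local ionic potential $v$ reads
\begin{equation}\label{eq:energy}
E(X)=\tr\big(X\zz(L+\Diag(v))X\big)+\frac{\kappa}{2}\rho\zz L^\dagger\rho+\sum_x g(\rho_x).
\end{equation}
Here $L$ is the negative discrete Laplacian, $L^\dagger$ is its pseudo-inverse, $\kappa\ge0$ is
the Coulomb coupling, and $g$ collects the exchange correlation energy and any on-site repulsion.
The KS equation asks that the columns of $X$ be eigenvectors for the $p$ lowest eigenvalues of
\begin{equation}\label{eq:Hfinite}
H(\rho)=L+\Diag\big(v+\kappa L^\dagger\rho+g'(\rho)\big).
\end{equation}

Liu, Wen, Wang, Ulbrich and Yuan \cite{LWWUY} relate this equation to the minimization of
\eqref{eq:energy} and analyze the self-consistent field iteration. At zero temperature they need a
gap above the $p$th eigenvalue, and they stress that their gap condition is unrealistic. Later
convergence results for this iteration use a gap at the solution \cite{CKL} or a positive
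temperature \cite{HL}. A gap that is uniform in $n$ also makes the density matrix decay
exponentially, which is the basis of linear scaling algorithms \cite{BBR}.

A large disordered system usually has no such gap. For the linear problem $\kappa=0$, $g=0$ there
is a well-known substitute. If $v$ is i.i.d.\ with a bounded density, then the Fermi level lies in
Anderson localized spectrum, at any disorder on a chain and at strong disorder in all dimensions.
The Lyapunov exponent of the chain is positive \cite{CL}, the density matrix decays exponentially
in expectation \cite{AG}, and the entanglement entropy obeys an area law \cite{EPS}. Our question
is whether this substitute is available for the self-consistent Hamiltonian.

Canc\`es, Lahbabi and Lewin \cite{CLL} constructed reduced Hartree-Fock ground states of
disordered crystals and proposed to study localization through the resulting mean-field operator.
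Localization was then proved for lattice Hartree-Fock models by Ducatez \cite{Duc} when the Fermi
level lies in a gap, and by Matos and Schenker \cite{MS} at positive temperature and weak
interaction; see also \cite{Mat}. These results leave out gapless ground states. For that case,
Ducatez reports a numerical delocalization effect at the Fermi level of a Hartree-Fock chain and
leaves it for further study. Henseler, Kroha and Shapiro \cite{HKS} find, within approximations,
that screening enlarges the localization length. The tendency of convex functionals to spread an
added electron is known in chemistry as the delocalization error \cite{MCY}.

We assume that the interaction energy in \eqref{eq:energy} is uniformly convex in $\rho$ and that
$v$ is ergodic and bounded, or only square integrable if $\kappa=0$ (Assumption \ref{asmp}). Let
$P$ be the density matrix on the infinite grid at filling $\nu=\lim p/n\in(0,1)$. We obtain three
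results.
\begin{enumerate}
\item[(i)] On chains and wires the answer is negative at every disorder strength. For almost every
$\nu$ the smallest nonnegative Lyapunov exponent is zero at the Fermi level, and almost surely
$\sum_{y_1\le0<x_1}|P(x,y)|^2=\infty$. Hence dynamical localization and the area law both fail.
On a chain with $\kappa>0$ and i.i.d.\ $v$, no filling is exceptional
(Theorem \ref{thm:wire} and Corollary \ref{cor:wire}).
\item[(ii)] On $\Z^d$, $d\ge2$, for almost every $\nu$, if the integrated density of states is
Lipschitz at the Fermi level, then $\sum_x|x|^d\,\E|P(0,x)|^2=\infty$. A H\"older exponent above
$(d-1)/(d+1)$ makes a higher moment infinite (Theorem \ref{thm:high}). We do not prove this
regularity. The theorem says that two standard features of an Anderson insulator cannot coexist.
\item[(iii)] Let $\kappa=0$ and let $v$ be i.i.d.\ with a positive density on $\R$, for example
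Gaussian. In every dimension and at every filling, the expected change of $P$ caused by resetting
$v$ at one site cannot decay faster than a fixed power, uniformly in the new value
(Theorem \ref{thm:site}). No regularity of the density of states is assumed here.
\end{enumerate}
The three proofs share one mechanism. A localized projection can take up charge only in whole
electrons, whereas convexity makes the charge in a region change gradually. The latter fact comes
from an integrated form of the observation in \cite[Section 4.3]{LWWUY} that the Jacobian of the
potential-to-density map is negative semidefinite. The integrated form needs no gap.

Section \ref{sec:inf} constructs the infinite-grid solution and identifies it with the limit of the
finite problems. Sections \ref{sec:wire}, \ref{sec:high} and \ref{sec:site} prove (i), (ii) and
(iii), and can be read independently of each other.

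\section{The KS Equation on an Infinite Grid}\label{sec:inf}

\subsection{Formulation and Assumptions}
The grid is $\G=\Z^d\times(\Z/\ell\Z)^{D-d}$ with $D\ge d\ge1$ and $\ell\ge3$. It is a \emph{wire}
if $d=1$ and a \emph{chain} if $D=d=1$. We write $|x|$ for the graph distance from $0$, and
$(Lf)_x=\sum_{|y-x|=1}(f_x-f_y)$, so that $0\le L\le4D$. The Hilbert-Schmidt norm is $\|\cdot\|\ff$.

Let $(T_x)_{x\in\G}$ be an ergodic measure preserving action on a standard probability space
$\Omega$. A random variable $f$ is identified with the field $f_x=f\circ T_x$ and with the
corresponding diagonal operator. In this way $L$ also acts on $L^2(\Omega)$, again with
$0\le L\le 4D$, and its kernel there consists of the constants. Let $\cA$ be the algebra of
essentially bounded random operators on $\ell^2(\G)$ with
$A(\omega)(x+z,y+z)=A(T_z\omega)(x,y)$. It carries the faithful normal trace and the norm
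\[
\tau(A)=\E A(0,0),\qquad \|A\|_2^2=\tau(A^*A)=\sum_x\E|A(0,x)|^2 .
\]

\begin{assumption}\label{asmp}
We have $\kappa\ge0$, $g\in C^1[0,1]$, and there is $\theta\in\R$ such that
\[
g'(s)-g'(t)\ge\theta(s-t)\quad\mbox{for }s\ge t,\qquad u:=\frac{\kappa}{4D}+\theta>0 .
\]
The real potential $v$ belongs to $L^2(\Omega)$, and to $L^\infty(\Omega)$ if $\kappa>0$.
\end{assumption}

This assumption is in force throughout. It covers the reduced Hartree-Fock model ($\kappa>0$,
$g=0$), exchange correlation terms with $\sup|g''|<\kappa/(4D)$, and the restricted Hartree-Fock
form of the repulsive Anderson-Hubbard model ($\kappa=0$, $g(s)=Us^2/2$, $U>0$). It does not cover
the Dirac term $-cs^{4/3}$.

\begin{definition}
A solution at filling $\nu\in(0,1)$ is a projection $P\in\cA$, with density $\rho=P(0,0)$, together
with a real $\psi\in L^\infty(\Omega)$, such that
\begin{equation}\label{eq:KS}
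P=\one(H<0),\qquad H=L+v+g'(\rho)+\psi,\qquad L\psi=\kappa(\rho-\nu),\qquad \E\rho=\nu .
\end{equation}
\end{definition}

The chemical potential is $\mu=-\E\psi$ and the Hartree potential is $\psi+\mu$. Thus
\emph{the Fermi level of $H$ is zero}. If $\kappa=0$, then $\psi=-\mu$.

The next lemma collects standard facts. Part 1 is the argument of Delyon and Souillard \cite{DS},
and part 2 uses an operator inequality from \cite{BBHS}. For unbounded $H$ we read $\tau(HA)$ as
$\E\langle H\delta_0,A\delta_0\rangle$. Trace identities then follow by truncating $H$ spectrally,
since $\E\|H\delta_0\|^2<\infty$.

\begin{lemma}\label{lm:basic}
Let $H=L+W$ with a real $W\in L^2(\Omega)$, and let $P=\one(H<0)$ have density $\rho$.
\begin{enumerate}
\item Any fixed $\lambda\in\R$ is almost surely not an eigenvalue of $H$.
\item If $\gamma\in\cA$ and $0\le\gamma\le I$, then
$\tau(H(\gamma-P))\ge\tau(|H|(\gamma-P)^2)\ge0$. The middle term vanishes only for $\gamma=P$.
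\item $H(x,x)\rho_x\le 2D$ and $H(x,x)(1-\rho_x)\ge-2D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda_R=\{1,\dots,R\}^d\times(\Z/\ell\Z)^{D-d}$. The equation $Hf=\lambda f$ at $x$ can be
solved for $f_{x+e_1}$. Hence $f$ is determined on $\Lambda_R$ by its values at the $O(R^{d-1})$
sites within distance two of the complement. For $\Pi=\one(H=\lambda)$, the contraction
$\one_{\Lambda_R}\Pi\one_{\Lambda_R}$ thus has rank $O(R^{d-1})$. Its expected trace is
$|\Lambda_R|\tau(\Pi)$, so $\Pi=0$.

Put $Q=\gamma-P$ and $P^\perp=I-P$. Then $\tau(HQ)=\tau(|H|(P^\perp QP^\perp-PQP))$ and
$P^\perp QP^\perp-PQP-Q^2=\gamma-\gamma^2\ge0$. Together with part 1 this gives part 2. Part 3
follows from $(HP)(x,x)\le0\le(HP^\perp)(x,x)$ and $|P(x,y)|\le1$.
\end{proof}

\begin{lemma}\label{lm:max}
Let $v$ be bounded and $m\ge0$. Suppose that \eqref{eq:KS} holds with its third equation replaced
by $(L+m)(\psi-\E\psi)=\kappa(\rho-\nu)$. Then
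\[
\|\psi\|_\infty\le \|v\|_\infty+\|g'\|_\infty+2D+\frac{4D}{\min(\nu,1-\nu)} .
\]
\end{lemma}
\begin{proof}
Let $\kappa>0$. At a site where $\psi$ is within $\eta$ of its essential supremum, we have
$\kappa(\rho_x-\nu)\ge-(2D+m)\eta$, so $\rho_x\ge\nu/2$ for small $\eta$. If $\kappa=0$, then
$\psi$ is constant and we take any site with $\rho_x\ge\nu$. In both cases Lemma \ref{lm:basic}
gives $H(x,x)\le4D/\nu$, which bounds $\psi$ from above. The lower bound is symmetric.
\end{proof}

\subsection{Existence and Dependence on the Filling}
The construction below adapts the variational approach of \cite{CLL} to the grid.

\begin{theorem}\label{thm:exist}
For every $\nu\in(0,1)$ equation \eqref{eq:KS} has a solution. The projection $P$ is unique, and
two choices of $\psi$ can differ only by a constant. Solutions at fillings $\nu$ and
$\nu'=\nu+\eps$ satisfy
\begin{equation}\label{eq:mono}
u\,\E(\rho'-\rho)^2+\tau\big(|H|(P'-P)^2\big)\le\eps(\mu'-\mu)+\frac{\kappa}{4D}\eps^2 .
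\end{equation}
\end{theorem}
\begin{proof}
Write $\Delta\rho=\rho'-\rho$, $\Delta\psi=\psi'-\psi$ and $\Delta g'=g'(\rho')-g'(\rho)$. Applying
Lemma \ref{lm:basic} to $H$ and to $H'$ gives
\[
\tau\big(|H|(P'-P)^2\big)\le\tau\big((H-H')(P'-P)\big)=-\E[(\Delta g'+\Delta\psi)\Delta\rho].
\]
We have $\E[\Delta g'\Delta\rho]\ge\theta\,\E(\Delta\rho)^2$ and
$\E[\Delta\psi\Delta\rho]=\E[\Delta\psi(\Delta\rho-\eps)]-\eps(\mu'-\mu)$. If $\kappa=0$, the last
expectation is zero. Otherwise it equals
\[
\frac1\kappa\E[\Delta\psi\,L\Delta\psi]\ge\frac{\E(L\Delta\psi)^2}{4D\kappa}
=\frac{\kappa}{4D}\big(\E(\Delta\rho)^2-\eps^2\big).
\]
This proves \eqref{eq:mono}, and the case $\eps=0$ gives uniqueness.

For existence, take $m>0$ with $\kappa/(4D+m)+\theta>0$. The set
$\cK=\{\gamma\in\cA:0\le\gamma\le I,\ \tau(\gamma)=\nu\}$ is convex, bounded and complete for
$\|\cdot\|_2$, hence weakly compact. With $\rho=\gamma(0,0)$, the functional
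\[
\tau((L+v)\gamma)+\E g(\rho)+\frac\kappa2\E\big[(\rho-\nu)(L+m)^{-1}(\rho-\nu)\big]
\]
is continuous and convex on $\cK$, so it has a minimizer $\gamma_m$, with density $\rho_m$. Put
\[
\psi_m=\kappa(L+m)^{-1}(\rho_m-\nu)-\mu_m\in L^\infty(\Omega),\qquad H_m=L+v+g'(\rho_m)+\psi_m .
\]
By part 1 of Lemma \ref{lm:basic} we can choose $\mu_m$ so that $\one(H_m<0)\in\cK$. The
first-order optimality condition says that $\gamma_m$ minimizes $\tau(H_m\gamma)$ over $\cK$. By
part 2, $\gamma_m=\one(H_m<0)$. This finishes the case $\kappa=0$.

If $\kappa>0$, Lemma \ref{lm:max} bounds $\psi_m$ uniformly, so that
$L\psi_m=\kappa(\rho_m-\nu)+O(m)$ in $L^\infty$. The computation above then gives
$u\,\E(\rho_m-\rho_{m'})^2=O(m+m')$. Hence $\rho_m\to\rho$ in $L^2$ as $m\to0$. Along a
subsequence, $\psi_m\to\psi$ and $\gamma_m\to P$ weakly. Then $P$ has density $\rho$ and
$L\psi=\kappa(\rho-\nu)$. Since $\rho_m$ converges strongly, the inequalities
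$\tau(H_m\gamma_m)\le\tau(H_m\gamma)$, $0\le\gamma\le I$, pass to the limit. Lemma \ref{lm:basic}
now gives $P=\one(H<0)$.
\end{proof}

Fix one solution for each $\nu$. By \eqref{eq:mono}, the function $\mu(\nu)+\kappa\nu/(4D)$ is
nondecreasing. We call $\nu$ \emph{regular} if this function has a finite derivative at $\nu$.
By Lebesgue's theorem, almost every $\nu$ is regular. At a regular filling there is $K>0$ such
that, for all small $\eps=\nu'-\nu$,
\begin{equation}\label{eq:lip}
\E(\rho'-\rho)^2+\tau\big(|H|(P'-P)^2\big)\le K\eps^2 .
\end{equation}
It follows that the charge added to a region is not close to an integer.

\begin{lemma}\label{lm:frac}
Suppose that \eqref{eq:lip} holds. Let $\Lambda\subset\G$ satisfy $|\eps||\Lambda|\le1/(4K)$, and
put $S=\sum_{x\in\Lambda}(\rho'_x-\rho_x)$. Then $\E\dist(S,\Z)\ge|\eps||\Lambda|/2$.
\end{lemma}
\begin{proof}
We have $\E|S|\ge|\eps||\Lambda|$ and $\E S^2\le K\eps^2|\Lambda|^2$. Now use
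$\dist(S,\Z)\ge|S|-2S^2$.
\end{proof}

\subsection{The Limit of the Finite Problems}
Give $\Lambda_R$ periodic boundary conditions, let $L_R$ be its Laplacian, and put
$n=|\Lambda_R|$. Consider \eqref{eq:Hfinite} with the potential $(v_x)_{x\in\Lambda_R}$. We allow
fractional occupation of the Fermi level: a \emph{finite solution} is a symmetric matrix $\gamma_R$
with trace $p$ and diagonal $\rho_R$ such that
$\one(H(\rho_R)<\mu_R)\le\gamma_R\le\one(H(\rho_R)\le\mu_R)$ for some $\mu_R$. One is obtained by
minimizing the energy over $0\le\gamma\le I$, $\tr\gamma=p$. Every solution $X$ of the KS equation
gives the finite solution $XX\zz$.

\begin{theorem}\label{thm:limit}
Let $v$ be bounded and let $p/n\to\nu\in(0,1)$ as $R\to\infty$. Almost surely, every sequence of
finite solutions satisfies $\|\gamma_R-\one_{\Lambda_R}P\one_{\Lambda_R}\|\ff^2=o(n)$.
\end{theorem}
\begin{proof}
Let $\tilde H$ be $L_R$ plus the potential of $H$ restricted to $\Lambda_R$, and let
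$\tilde P=\one(\tilde H<0)$. For a polynomial $q$, the rows of $q(\tilde H)$ and $q(H)$ agree at
all but $O(R^{d-1})$ sites of $\Lambda_R$. By the ergodic theorem, the spectral measures of
$\tilde H$ and of $H$, averaged over $\delta_x$ with $x\in\Lambda_R$, both converge weakly to the
density of states measure $\tau(\one(H\in\cdot))$. This measure has no atom at zero. Approximating
$\one_{(-\infty,0)}$ by polynomials in its $L^2$ space gives
$\|\tilde P-\one_{\Lambda_R}P\one_{\Lambda_R}\|\ff^2=o(n)$.

Put $\psi_R=\kappa L_R^\dagger\rho_R-\mu_R$. The proof of Lemma \ref{lm:max} bounds $\psi_R$
uniformly. Let $\Delta\rho=\rho_R-\rho$, and define $\Delta\psi$ and $\Delta g'$ likewise. Then
$\sum_x\Delta\rho_x=o(n)$, and $L_R\Delta\psi-\kappa\Delta\rho$ is uniformly bounded with $\ell^1$
norm $o(n)$. The proof of \eqref{eq:mono}, with sums in place of expectations, yields
\[
\tr\big(|\tilde H|(\gamma_R-\tilde P)^2\big)
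\le-\sum_x(\Delta g'_x+\Delta\psi_x)\Delta\rho_x+o(n)\le-u\sum_x(\Delta\rho_x)^2+o(n).
\]
Hence $\|\gamma_R-\tilde P\|\ff^2\le\tr\one(|\tilde H|\le\eta)+o(n)/\eta$ for each $\eta>0$. Divide
by $n$, and let first $R\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Delocalization in Chains and Wires}\label{sec:wire}
In this section $d=1$, $w=\ell^{D-1}$ is the number of sites in a cross-section, and $T=T_{e_1}$.
Let $\chi_j$ be the indicator of $\{x_1>j\}$. The charge fluctuation across a cut is
\begin{equation}\label{eq:F}
\cF=\sum_{y_1\le0<x_1}|P(x,y)|^2=\tfrac12\|[\chi_0,P]\|\ff^2=\|P^\perp\chi_0P\|\ff^2 .
\end{equation}
Since $\chi_j-\chi_0$ has finite rank, the event $\{\cF<\infty\}$ is invariant. Its probability is
therefore zero or one.

\subsection{The Charge on a Half-Line}
If $\cF$ is finite, the charge to the right of a cut is well defined modulo integers. This idea
goes back to the work on bounded fluctuations and symmetry breaking in \cite{AGL,AJJ}. The
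determinant below is a relative of Resta's polarization phase \cite{Res}.

\begin{lemma}\label{lm:phase}
If $\cF<\infty$ almost surely, there is a random variable $z$ with $|z|=1$ such that
\begin{equation}\label{eq:cob}
z\cdot\overline{z\circ T^j}=\exp\Big(2\pi i\sum_{0<x_1\le j}\rho_x\Big)\qquad\mbox{for all }j\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma_j=\chi_jP\chi_j$. Then $0\le\Gamma_j\le I$ and
$\tr(\Gamma_j-\Gamma_j^2)=\cF\circ T^j<\infty$. Since $|e^{2\pi it}-1|\le4\pi t(1-t)$ on $[0,1]$,
the unitary $e^{2\pi i\Gamma_j}$ differs from $I$ by a trace class operator. Define
$z=\det e^{2\pi i\Gamma_0}$. It is measurable as a limit of finite principal minors, and
$\det e^{2\pi i\Gamma_j}=z\circ T^j$.

The operator $\Gamma_0-\Gamma_j$ has finite rank and trace $\sum_{0<x_1\le j}\rho_x$. The family
$U(t)=e^{it\Gamma_0}e^{-it\Gamma_j}$ satisfies
$U'(t)U(t)^{-1}=ie^{it\Gamma_0}(\Gamma_0-\Gamma_j)e^{-it\Gamma_0}$. Hence
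$\det U(t)=\exp(it\tr(\Gamma_0-\Gamma_j))$, and $t=2\pi$ gives \eqref{eq:cob}.
\end{proof}

\subsection{Lyapunov Exponents at the Fermi Level}
Split a function $f$ on $\G$ into cross-sections $f_j\in\R^w$. The equation $Hf=0$ becomes
$f_{j+1}+f_{j-1}=h_jf_j$ with symmetric matrices $h_j$. The transfer matrices
$(f_j,f_{j-1})\mapsto(f_{j+1},f_j)$ are symplectic, and the logarithms of their norms are
integrable. Their Lyapunov exponents are invariant under all $T_x$, hence constant. They have the
form $\pm\cL_1,\dots,\pm\cL_w$ with $\cL_1\ge\dots\ge\cL_w\ge0$. The localization length at the
Fermi level is $1/\cL_w$.

We use Oseledets' theorem \cite{Rue} in the following form. If $\cL_w>0$, then almost surely every
solution of $Hf=0$ is the sum of a solution that decays exponentially at $+\infty$ and one that
decays exponentially at $-\infty$.

The operator $J=[H,\chi_0]=[L,\chi_0]$ is a finite sum of terms $\pm\delta_x\delta_y\zz$. Let $\fm$
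be the finite measure on $\R^2$ with $\fm(I_1\times I_2)=\|\one_{I_1}(H)J\one_{I_2}(H)\|\ff^2$, and
put
\[
\cI=\iint_{\lambda'<0<\lambda}\frac{d\fm(\lambda,\lambda')}{(\lambda-\lambda')^2}.
\]

\begin{lemma}\label{lm:lyap}
Almost surely $\cF\le\cI$. If $\cL_w>0$, then $\cI<\infty$ almost surely.
\end{lemma}
\begin{proof}
Differentiation in $t$ shows that
\[
P^\perp\chi_0P-e^{-t|H|}P^\perp\chi_0Pe^{-t|H|}=\int_0^te^{-s|H|}P^\perp JPe^{-s|H|}\,ds .
\]
Zero is not an eigenvalue of $H$, so the squared Hilbert-Schmidt norm of the right side is at most
$\cI$. The second term on the left tends strongly to zero as $t\to\infty$. Fatou's lemma gives
$\cF\le\cI$.

Let $\cL_w>0$ and let $x$ lie in the $j$th cross-section. Write the solution with data
$(f_{j+1},f_j)=(\delta_x,0)$ as $f^--f^+$, where $f^\pm$ decays at $\pm\infty$. The function equal
to $f^+$ on the cross-sections $\ge j$ and to $f^-$ on those $\le j$ is square summable, and $H$
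maps it to $\delta_x$. Thus every $\delta_x$ is in the domain of $|H|^{-1}$. Since
$(\lambda-\lambda')^2\ge4|\lambda\lambda'|$ on the region of integration,
$\cI\le\frac14\||H|^{-1/2}J|H|^{-1/2}\|\ff^2<\infty$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:wire}
Let $d=1$ and let Assumption \ref{asmp} hold. Then
\begin{equation}\label{eq:deloc}
\cL_w=0\qquad\mbox{and}\qquad\cF=\infty\ \mbox{ almost surely}
\end{equation}
\begin{enumerate}
\item for all regular fillings outside a countable set, and so for almost every $\nu\in(0,1)$;
\item for every $\nu\in(0,1)$ with $w\nu\notin\Z$, provided that $\kappa>0$ and $T$ is weakly
mixing. This includes i.i.d.\ potentials on their product space.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lm:lyap} it suffices to prove the statement about $\cF$.

1) Suppose that $\cF<\infty$ almost surely for uncountably many regular $\nu$. Let $z_\nu$ be given
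by Lemma \ref{lm:phase}. The points $(\nu,z_\nu)$ form an uncountable subset of the separable space
$\R\times L^2(\Omega)$, so one of them is not isolated in this subset. Thus there are a regular
$\nu$ and fillings $\nu'=\nu+\eps$, $0\neq\eps\to0$, with $z_{\nu'}\to z_\nu$ in $L^2(\Omega)$.

Put $y=z_{\nu'}\overline{z_\nu}$, $j=\lfloor1/(4Kw|\eps|)\rfloor$ and
$S=\sum_{0<x_1\le j}(\rho'_x-\rho_x)$. By \eqref{eq:cob},
$e^{2\pi iS}=y\cdot\overline{y\circ T^j}$. As $T$ preserves the measure,
\[
4\,\E\dist(S,\Z)\le\E|e^{2\pi iS}-1|\le2\,\E|y-1|\longrightarrow0 .
\]
On the other hand, Lemma \ref{lm:frac} gives $\E\dist(S,\Z)\ge|\eps|wj/2\to1/(8K)$. This is a
contradiction.

2) Suppose that $\cF<\infty$ almost surely. Let $b=\sum_{x_1=0}(\psi_x-\psi_{x+e_1})$. Summing
$L\psi=\kappa(\rho-\nu)$ over the cross-section $x_1=1$ gives
\[
\sum_{x_1=1}\rho_x=w\nu+(b\circ T-b)/\kappa .
\]
By \eqref{eq:cob}, $\tilde z=ze^{2\pi ib/\kappa}$ satisfies
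$\tilde z\circ T=e^{-2\pi iw\nu}\tilde z$. A weakly mixing transformation has no eigenvalue other
than $1$, so $w\nu\in\Z$.
\end{proof}

\begin{corollary}\label{cor:wire}
At every filling for which \eqref{eq:deloc} holds, the following are true.
\begin{enumerate}
\item $\sum_x|x|\,\E|P(0,x)|^2=\infty$. Almost surely, $\sup_{x,y}|x-y|^a|P(x,y)|=\infty$ for all
$a>1$.
\item Almost surely, the entanglement entropy of the segment $\{0<x_1\le R\}$ and the variance of
its electron number tend to infinity with $R$.
\item For real $f\in C_c^\infty(\R)$ with $f(0)\ne0$, almost surely
\[
\lim_{t_0\to\infty}\frac1{t_0}\int_0^{t_0}\sum_{y_1\le0<x_1}
\big|\big(e^{-itH}f(H)\big)(x,y)\big|^2\,dt=\infty .
\]
\item If $v$ is bounded and $p/n\to\nu$, then almost surely all finite solutions satisfy
$n^{-1}\sum_{x,y}|x-y|\,|\gamma_R(x,y)|^2\to\infty$, where $|x-y|$ is the periodic distance.
\end{enumerate}
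\end{corollary}
\begin{proof}
Part 1 follows from \eqref{eq:F} and $\E\cF=w\sum_{x_1>0}x_1\E|P(0,x)|^2$. For part 2, let $\Gamma$
be the restriction of $P$ to the segment. The variance is
$\tr(\Gamma-\Gamma^2)\ge\sum_{y_1\le0<x_1\le R}|P(x,y)|^2$, and this sum increases to $\cF$. The
entropy $-\tr(\Gamma\log\Gamma+(I-\Gamma)\log(I-\Gamma))$ is at least the variance.

For part 3, put $F_t(\lambda)=e^{-it\lambda}f(\lambda)$. The matrix $F_t(H)$ is symmetric, so the
sum equals $\frac12\|[\chi_0,F_t(H)]\|\ff^2$. Fourier inversion and Duhamel's formula give
\[
\|[\chi_0,F_t(H)]\|\ff^2=\iint\Big|\frac{F_t(\lambda)-F_t(\lambda')}{\lambda-\lambda'}\Big|^2d\fm ,
\]
with $F_t'(\lambda)$ on the diagonal. For $\lambda\ne\lambda'$, the time average of the squared
numerator tends to $f(\lambda)^2+f(\lambda')^2$. By Lemma \ref{lm:lyap} we have $\cI=\infty$. Since
$\fm$ is finite, this divergence occurs in every neighborhood of $(0,0)$. Fatou's lemma proves
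part 3.

For part 4, restrict the sum to $|x-y|\le t$. By Theorem \ref{thm:limit} and the ergodic theorem,
its limit is $\sum_{|x|\le t}|x|\,\E|P(0,x)|^2$. Now let $t\to\infty$.
\end{proof}

\begin{remark}
The exponent in part 1 is optimal: for $v=0$ on the chain,
$P(x,y)=\sin(\pi\nu(x-y))/(\pi(x-y))$. The condition $u>0$ cannot be weakened to $u\ge0$, since the
linear Anderson model has $u=0$. The proof of part 2 of Theorem \ref{thm:wire} uses convexity only
to supply a solution. It applies to any solution of \eqref{eq:KS} over a weakly mixing system, also
with Dirac exchange, but we do not prove that such a solution exists in the nonconvex case.
\end{remark}

\section{Higher Dimensions Under a Wegner Bound}\label{sec:high}
In this section $\G=\Z^d$ with $d\ge2$, and
\[
M_r(A)=\sum_x|x|^r\,\E|A(0,x)|^2 .
\]
The boundary of a cube now grows with its size. We therefore need a quantitative bound on the
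charge that crosses it.

\subsection{Approximate Quantization of the Charge in a Cube}
For projections $P,P'\in\cA$ put $A=P'-P$ and $B=I-P-P'$. As in Avron, Seiler and Simon
\cite{ASS}, we use the relations $A^2+B^2=I$ and $AB=-BA$. Define
\[
\Phi=\sup|\tau([B,f]G)| ,
\]
where $f$ runs over the real fields in $L^\infty(\Omega)$ with $|f_x-f_y|\le|x-y|$, and $G$ runs
over the elements of $\cA$ with $G^*G\le A^2$.

\begin{lemma}\label{lm:quant}
Let $\Lambda$ be a cube with $R^d$ sites and let $0<b<1$. With $C$ depending only on $b$ and $d$,
\[
\frac{\E\dist(\tr\one_\Lambda A,\Z)}{|\Lambda|}\le
C\|A\|_2^{2-b}\Big(\frac{M_2(A)^{1/2}}{R}\Big)^b+\frac{4\Phi}{R}.
\]
\end{lemma}
\begin{proof}
For $s\in[\frac14,\frac12]$ let $\Pi_\pm=\one(\pm A>s)$. Put $c(t)=t/(1-t^2)$ for $|t|\le s$ and
$c(t)=-\operatorname{sign}(t)/(1+|t|)$ for $s<|t|\le1$. Then $c$ is odd and $|c(t)|\le4|t|$. Hence
$G=c(A)B$ satisfies $G^*G\le16A^2$ and $BG=-GB$, and
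\begin{equation}\label{eq:split}
A-\Pi_++\Pi_-=c(A)(I-A^2)=GB=\tfrac12[G,B].
\end{equation}

We first treat the commutator. Let $\varsigma$ be the sign of the real number
$\tr\one_\Lambda[G,B]$, and put $f_x=\sum_{y\in x-\Lambda}\varsigma_y$. By stationarity,
\[
\E|\tr\one_\Lambda[G,B]|=\tau(f[G,B])=\tau([B,f]G).
\]
Since $|f_x-f_y|\le2R^{d-1}|x-y|$, this is at most $8R^{d-1}\Phi$. The right side of
\eqref{eq:split} thus contributes at most $4\Phi/R$ to the bound.

Next let $\Pi=\Pi_+$; the case of $\Pi_-$ is the same. Applying $\dist(t,\Z)\le2t(1-t)$ to the
eigenvalues of $\one_\Lambda\Pi\one_\Lambda$ gives
$\dist(\tr\one_\Lambda\Pi,\Z)\le2\sum_{x\in\Lambda,\,y\notin\Lambda}|\Pi(x,y)|^2$. The Fej\'er
kernel $F_R(q)=2\sin^2(qR/2)/(\pi Rq^2)$ satisfies
$\int_\R(1-\cos qt)F_R(q)\,dq=\min(1,|t|/R)$. Write $Y^{q,j}=e^{iqx_j}Ye^{-iqx_j}\in\cA$ for
$Y\in\cA$. Then
\begin{equation}\label{eq:fejer}
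\frac{\E\dist(\tr\one_\Lambda\Pi,\Z)}{|\Lambda|}
\le2\sum_{j=1}^d\sum_x\min\Big(1,\frac{|x_j|}R\Big)\E|\Pi(0,x)|^2
=\sum_{j=1}^d\int_\R\|\Pi^{q,j}-\Pi\|_2^2F_R(q)\,dq .
\end{equation}

We average over $s$, following Connes \cite{Con}. Note that $\Pi^{q,j}=\one(A^{q,j}>s)$. Let $\fm$
be the probability measure on $\R^2$ with
$\fm(I_1\times I_2)=\tau(\one_{I_1}(A^{q,j})\one_{I_2}(A))$. The set of $s\in[\frac14,\frac12]$
lying between $\lambda$ and $\lambda'$ has length at most
$4|\lambda-\lambda'|(|\lambda|+|\lambda'|)$. By the Cauchy-Schwarz inequality,
\[
\int_{1/4}^{1/2}\|\Pi^{q,j}-\Pi\|_2^2\,ds\le4\int|\lambda-\lambda'|(|\lambda|+|\lambda'|)\,d\fm
\le8\|A\|_2\|A^{q,j}-A\|_2 .
\]
The last norm is bounded by both $2\|A\|_2$ and $|q|M_2(A)^{1/2}$, hence by
$(2\|A\|_2)^{1-b}(|q|M_2(A)^{1/2})^b$. Finally $\int|q|^bF_R(q)\,dq=C R^{-b}$. Inserting these
bounds into the average of \eqref{eq:fejer} over $s$ proves the lemma.
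\end{proof}

\begin{lemma}\label{lm:flux}
Let $r\ge2$ and $0<\beta\le1$. Consider a sequence of pairs of projections, with associated $A_k$,
$B_k$, $\Phi_k$, and positive numbers $\sigma_k\to0$. Suppose that
$\tau(\one(|A_k|>s))\le\sigma_ks^{-\beta}$ for $0<s\le1$, and that
\[
\Theta(t):=\sup_k\sum_{|x|>t}|x|^r\,\E|B_k(0,x)|^2
\]
is bounded and tends to zero as $t\to\infty$. Then $\Phi_k=o(\sigma_k^{1-1/r})$.
\end{lemma}
\begin{proof}
We drop the index $k$ and take $f,G$ as in the definition of $\Phi$. Fix
$\varphi\in C_c^\infty(\R)$ with $\varphi(y)=y$ for $|y|\le1$ and $|\varphi(y)-y|\le|y|$ for all
$y$. For $t>0$ write $[B,f]=Y_1+Y_2$, where
\[
Y_1(x,y)=t\,\varphi\big((f_y-f_x)/t\big)B(x,y).
\]
By Fourier inversion, $Y_1$ is $t$ times an absolutely convergent integral of the contractions
$e^{-i\xi f/t}Be^{i\xi f/t}$. Hence $\|Y_1\|\le Ct$ in operator norm. The entries of $Y_2$ vanish
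for $|x-y|\le t$ and are bounded by $|x-y||B(x,y)|$. Hence $\|Y_2\|_2^2\le t^{2-r}\Theta(t)$.

For $j\ge0$ let $E_j=\one(2^{-j-1}<|A|\le2^{-j})$. Then $G=\sum_jGE_j$, $\|GE_j\|\le2^{-j}$ and
$\tau(E_j)\le n_j:=\sigma2^{(j+1)\beta}$. Therefore
\[
|\tau([B,f]GE_j)|\le2^{-j}\big(Ctn_j+t^{1-r/2}\Theta(t)^{1/2}n_j^{1/2}\big).
\]
Given $\eta>0$, use $t=\eta n_j^{-1/r}$ in the $j$th term. This gives
\[
\frac{\Phi}{\sigma^{1-1/r}}\le C\sum_{j\ge0}2^{-j+(j+1)\beta(1-1/r)}
\Big(\eta+\eta^{1-r/2}\Theta(\eta n_j^{-1/r})^{1/2}\Big).
\]
The weights are summable, and $n_j\to0$ as $k\to\infty$ for each $j$. By dominated convergence the
upper limit of the left side is $O(\eta)$. Let $\eta\to0$.
\end{proof}

\subsection{Divergence of the Moments of the Density Matrix}

\begin{theorem}\label{thm:high}
Let $\G=\Z^d$, $d\ge2$, and let Assumption \ref{asmp} hold. For all regular fillings outside a
countable set, and so for almost every $\nu$, the following implications hold.
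\begin{enumerate}
\item If $\tau(\one(|H|\le\eta))=O(\eta)$ as $\eta\to0$, then $M_d(P)=\infty$.
\item If $\tau(\one(|H|\le\eta))=O(\eta^\alpha)$ with $\frac{d-1}{d+1}<\alpha\le1$, then
$M_r(P)=\infty$ for every $r>1$ such that
\[
\frac{2\alpha}{1+\alpha}\Big(1-\frac1r\Big)>1-\frac1d .
\]
This condition holds for all large $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
For rational $r\ge2$, the operators with $M_r(A)<\infty$ form a separable space under the norm
$(\|A\|_2^2+M_r(A))^{1/2}$. The set of pairs $(\nu,P_\nu)$ with $M_r(P_\nu)<\infty$ therefore has
only countably many isolated points. We discard the corresponding fillings, for all rational $r$.

Suppose that one of the implications fails at a remaining regular $\nu$. In case 1 put $\alpha=1$
and $r=d$. In case 2 we have $r>d$, and after decreasing $r$ slightly we may take it rational. Let
$\beta=2\alpha/(1+\alpha)$. There is a sequence $\nu'=\nu+\eps$, $0\ne\eps\to0$, along which
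$A=P'-P$ satisfies $M_r(A)\to0$. The operators $B=I-2P-A$ then satisfy the hypothesis on $\Theta$
in Lemma \ref{lm:flux}.

Let $E=\one(|A|>s)$, and let $F$ project onto the intersection of the ranges of $E$ and
$\one(|H|>\eta)$. Since $\tau$ is a finite trace, $\tau(F)\ge\tau(E)-\tau(\one(|H|\le\eta))$. By
\eqref{eq:lip},
\[
s^2\tau(F)\le\tau(FA^2)\le\tau(|H|A^2)/\eta\le K\eps^2/\eta .
\]
Thus $\tau(E)\le C\eta^\alpha+K\eps^2/(\eta s^2)$ for all $\eta>0$. The choice
$\eta=(|\eps|/s)^{2/(1+\alpha)}$ gives
\[
\tau(\one(|A|>s))\le\sigma s^{-\beta},\qquad\sigma=(C+K)|\eps|^\beta .
\]
Lemma \ref{lm:flux} yields $\Phi=o(\sigma^{1-1/r})$. Integration in $s$ gives
$\|A\|_2^2\le2\sigma$, and H\"older's inequality gives
$M_2(A)\le\|A\|_2^{2-4/r}M_r(A)^{2/r}=o(\sigma^{1-2/r})$.

Take a cube of side $R=\lfloor(4K|\eps|)^{-1/d}\rfloor$ and put $\xi=\sigma^{1-1/r}|\eps|^{1/d}$.
Lemmas \ref{lm:frac} and \ref{lm:quant} give, for each fixed $b\in(0,1)$,
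\[
|\eps|/2\le o(\sigma^{1-b}\xi^b)+o(\xi).
\]
In case 1, both $\sigma$ and $\xi$ are $O(|\eps|)$. In case 2, $\xi=O(|\eps|^{1+c})$ for some
$c>0$, and we choose $b=1/(1+c)$. In both cases the right side is $o(|\eps|)$, a contradiction.
\end{proof}

\begin{remark}
The number $M_2(P)^{1/2}$ is the localization length of the Fermi projection used in \cite{BES}.
In two dimensions it is therefore infinite at almost every filling for which the density of states
is bounded near the Fermi level.
\end{remark}

\section{The Response to a Single Site}\label{sec:site}
Nearsightedness, in the sense of Prodan and Kohn \cite{PK}, bounds the distant effect of a
perturbation independently of its strength. We show that in the on-site model no such bound for the
density matrix can be exponential. We need a trace class version of the monotonicity used above.

\begin{lemma}\label{lm:trace}
Let $H$ and $H'=H+V$ be self-adjoint with $V$ bounded. Put $P=\one(H<0)$ and $P'=\one(H'<0)$, and
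suppose that $Q=P'-P$ is trace class. Then $\tr(VQ)\le0$. Moreover,
\[
-\tr(VQ)\ge\langle\zeta,H'\zeta\rangle-\langle\zeta',H\zeta'\rangle
\]
whenever, for some $m>0$, $\zeta$ and $\zeta'$ are unit vectors in the ranges of
$F_m=\one_{[-m,0)}(H)$ and $F'_m=\one_{[0,m]}(H')$, respectively.
\end{lemma}
\begin{proof}
We have $Q=X-Y$ with the trace class operators $X=P'(I-P)$ and $Y=(I-P')P$. The operators
$Y_m=F'_mF_m=F'_mYF_m$ tend to $Y$ in trace norm, and $F'_mVF_m=H'Y_m-Y_mH$. Hence
\[
\tr(Y_m^*V)=\||H'|^{1/2}Y_m\|\ff^2+\||H|^{1/2}Y_m^*\|\ff^2\ge0 .
\]
For large $m$ this is at least $\||H'|^{1/2}F'_m\zeta\|^2+\||H|^{1/2}F_m\zeta'\|^2$. The limit of
the latter as $m\to\infty$ is at least $\langle\zeta,H'\zeta\rangle-\langle\zeta',H\zeta'\rangle$.
The same computation with the opposite spectral projections gives $\tr(X^*V)\le0$. It remains to
use $Q=X^*-Y^*$.
\end{proof}

Let $\Omega=\R^{\Z^d}$ carry a product measure with $v_x(\omega)=\omega_x$. Let $P^t$, $\rho^t$ and
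$H^t$ denote $P$, $\rho$ and $H$ evaluated at the configuration in which $\omega_0$ is replaced by
$t$. If the law of $v_0$ is equivalent to Lebesgue measure, these are well defined for almost every
$(t,\omega)$.

\begin{theorem}\label{thm:site}
Let $\G=\Z^d$, $d\ge1$, and let Assumption \ref{asmp} hold with $\kappa=0$. Suppose that the $v_x$
are i.i.d.\ with a law equivalent to Lebesgue measure on $\R$. Then for every $\nu\in(0,1)$,
\[
\operatorname*{ess\,sup}_{t\in\R}\ \E\sum_{x,y}(1+|x|)^{d/2}\,|P^t(x,y)-P(x,y)|=\infty .
\]
In particular, no bound $\E|P^t(x,y)-P(x,y)|\le C(1+|x|+|y|)^{-a}$ with $a>5d/2$ holds uniformly
in $t$.
\end{theorem}
\begin{proof}
The argument is a charge pump in the spirit of Laughlin \cite{Lau}: sweeping $t$ from $-\infty$ to
$+\infty$ removes one electron, but the charge cannot jump.

Call the double sum $Z(t)$, and suppose that $\E Z(t)$ is essentially bounded. By the theorems of
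Fubini and Fatou we can fix $\omega$ such that
\begin{equation}\label{eq:Z}
\liminf_{k\to\infty}\frac1k\int_{-k}^kZ(t)\,dt<\infty
\end{equation}
and such that the first two equations of \eqref{eq:KS} hold for $P^t$ at almost every $t$. We only
use such values of $t$, and only those with $Z(t)<\infty$. Then $P^t-P$ is trace class. A trace
class difference of projections has integer trace \cite{ASS}, so
$N(t)=\sum_x(\rho^t_x-\rho_x)\in\Z$.

We first show that $N$ is constant. Let $\Delta\rho=\rho^t-\rho^s$. Lemma \ref{lm:trace} gives
$(t-s)\Delta\rho_0+\theta\sum_x(\Delta\rho_x)^2\le0$, where $\theta=u>0$. Hence
$\|\Delta\rho\|_{\ell^2}\le|t-s|/\theta$. The partial sum
$N_R(t)=\sum_{|x|\le R}(\rho^t_x-\rho_x)$ therefore changes by at most $\frac12$ over a step
$h=cR^{-d/2}$, for a suitable $c>0$. Since $N$ is integer valued,
\[
|N(t+h)-N(t)|\le2|N(t+h)-N_R(t+h)|+2|N(t)-N_R(t)| .
\]
By \eqref{eq:Z}, $Z$ is locally integrable. By dominated convergence, the integral of $|N-N_R|$
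over a bounded interval is $o(R^{-d/2})=o(h)$ as $R\to\infty$. So the distributional derivative of
$N$ vanishes, and $N$ is constant almost everywhere.

By \eqref{eq:Z} there is now a sequence $t\to\infty$ with $N(t)=N(-t)$ and $Z(t)+Z(-t)$ bounded.
For the rest of the proof put $H=H^{-t}$, $H'=H^t$, $V=H'-H$ and $\Delta\rho=\rho^t-\rho^{-t}$. The
diagonal entries $a=H(0,0)$ and $a'=H'(0,0)$ equal $-t+O(1)$ and $t+O(1)$. The operator $V$ is
diagonal, with $V_0=a'-a$ and $V_x=O(1)$ elsewhere.

Let $E=\one(|H-a|\le t/2)$ and $\zeta=E\delta_0/\|E\delta_0\|$. From $\|(H-a)\delta_0\|^2=2d$ we
get $|\zeta_0|^2=\|E\delta_0\|^2=1-O(t^{-2})$. Also,
\[
\langle\delta_0,(H-a)E\delta_0\rangle=-\langle(H-a)\delta_0,(I-E)\delta_0\rangle=O(1/t).
\]
Thus $\langle\zeta,H\zeta\rangle=a+O(1/t)$ and $\langle\zeta,V\zeta\rangle=a'-a+O(1/t)$, so that
$\langle\zeta,H'\zeta\rangle=a'+O(1/t)$. Exchanging $H$ and $H'$ gives $\zeta'$ with
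$\langle\zeta',H\zeta'\rangle=a+O(1/t)$. For large $t$ these vectors are admissible in
Lemma \ref{lm:trace}, which yields
\[
(a'-a)(1+\Delta\rho_0)+\theta\sum_{x\ne0}(\Delta\rho_x)^2\le O(1/t).
\]
Both terms are nonnegative. Hence $\Delta\rho_0\to-1$ and $\Delta\rho_x\to0$ for $x\ne0$. Since
$Z(\pm t)$ is bounded, the tails of $\sum_x\Delta\rho_x$ are uniformly small. Therefore
$N(t)-N(-t)\to-1$, a contradiction.
\end{proof}

\section{Conclusion}
Under Assumption \ref{asmp}, Anderson localization cannot replace the gap hypothesis for the
zero-temperature KS equation on chains and wires. At almost every filling, self-consistency makes
the localization length infinite exactly at the Fermi level, however strong the disorder is. In
higher dimensions we obtain two weaker obstructions. Table \ref{tab} lists the results.

\begin{table}[ht]
\caption{Results under Assumption \ref{asmp}}\label{tab}
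\begin{center}\small\tabcolsep=4pt
\begin{tabular}{|l|l|l|l|}
\hline
\bf grid & \bf further assumptions & \bf fillings & \bf conclusion\\
\hline
chain or wire & none & almost all & $\cL_w=0$, $\cF=\infty$ a.s.\\
\hline
chain or wire & $\kappa>0$, $T$ weakly mixing & all with $w\nu\notin\Z$ &
$\cL_w=0$, $\cF=\infty$ a.s.\\
\hline
$\Z^d$, $d\ge2$ & Wegner bound at the Fermi level & almost all & $M_d(P)=\infty$\\
\hline
$\Z^d$, $d\ge2$ & H\"older bound there, $\alpha>\frac{d-1}{d+1}$ & almost all &
$M_r(P)=\infty$ for large $r$\\
\hline
$\Z^d$, $d\ge1$ & $\kappa=0$, $v$ i.i.d.\ with positive density & all &
no uniform exponential response bound\\
\hline
\end{tabular}
\end{center}
\end{table}

These are statements about the mean-field model at its Fermi level. They do not assert continuous
spectrum, a positive conductivity, or delocalization in the underlying many-body problem. We have
not removed the hypothesis on the density of states from Theorem \ref{thm:high}, and we have not
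determined the growth rate of the entropy in Corollary \ref{cor:wire}.

\begin{thebibliography}{99}\small
\bibitem{AGL} M. Aizenman, S. Goldstein and J. L. Lebowitz, Bounded fluctuations and translation
symmetry breaking in one-dimensional particle systems, J. Stat. Phys. 103 (2001).
\bibitem{AG} M. Aizenman and G. M. Graf, Localization bounds for an electron gas, J. Phys. A 31
(1998).
\bibitem{AJJ} M. Aizenman, S. Jansen and P. Jung, Symmetry breaking in quasi-1D Coulomb systems,
Ann. Henri Poincar\'e 11 (2010).
\bibitem{ASS} J. Avron, R. Seiler and B. Simon, The index of a pair of projections, J. Funct. Anal.
120 (1994).
\bibitem{BBHS} V. Bach, J.-M. Barbaroux, B. Helffer and H. Siedentop, On the stability of the
relativistic electron-positron field, Comm. Math. Phys. 201 (1999).
\bibitem{BES} J. Bellissard, A. van Elst and H. Schulz-Baldes, The noncommutative geometry of the
quantum Hall effect, J. Math. Phys. 35 (1994).
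\bibitem{BBR} M. Benzi, P. Boito and N. Razouk, Decay properties of spectral projectors with
applications to electronic structure, SIAM Rev. 55 (2013).
\bibitem{CKL} E. Canc\`es, G. Kemlin and A. Levitt, Convergence analysis of direct minimization and
self-consistent iterations, arXiv:2004.09088.
\bibitem{CLL} E. Canc\`es, S. Lahbabi and M. Lewin, Mean-field models for disordered crystals,
arXiv:1203.0402.
\bibitem{CL} R. Carmona and J. Lacroix, Spectral Theory of Random Schr\"odinger Operators,
Birkh\"auser, 1990.
\bibitem{Con} A. Connes, Classification of injective factors, Ann. of Math. 104 (1976).
\bibitem{DS} F. Delyon and B. Souillard, Remark on the continuity of the density of states of
ergodic finite difference operators, Comm. Math. Phys. 94 (1984).
\bibitem{Duc} R. Ducatez, Anderson localisation for infinitely many interacting particles in
Hartree-Fock theory, arXiv:1602.02896.
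\bibitem{EPS} A. Elgart, L. Pastur and M. Shcherbina, Large block properties of the entanglement
entropy of disordered fermions, arXiv:1601.00294.
\bibitem{HKS} P. Henseler, J. Kroha and B. Shapiro, Static screening and delocalization effects in
the Hubbard-Anderson model, arXiv:0707.1301.
\bibitem{HL} M. F. Herbst and A. Levitt, A robust and efficient line search for self-consistent
field iterations, arXiv:2109.14018.
\bibitem{Lau} R. B. Laughlin, Quantized Hall conductivity in two dimensions, Phys. Rev. B 23 (1981).
\bibitem{LWWUY} X. Liu, Z. Wen, X. Wang, M. Ulbrich and Y. Yuan, On the analysis of the discretized
Kohn-Sham density functional theory, arXiv:1402.5052.
\bibitem{Mat} R. Matos, On the localization regime of certain random operators within Hartree-Fock
theory, arXiv:2305.00442.
\bibitem{MS} R. Matos and J. Schenker, Localization and IDS regularity in the disordered Hubbard
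model within Hartree-Fock theory, arXiv:1906.10800.
\bibitem{MCY} P. Mori-S\'anchez, A. J. Cohen and W. Yang, Localization and delocalization errors in
density functional theory and implications for band-gap prediction, Phys. Rev. Lett. 100 (2008).
\bibitem{PK} E. Prodan and W. Kohn, Nearsightedness of electronic matter, Proc. Natl. Acad. Sci.
USA 102 (2005).
\bibitem{Res} R. Resta, Quantum-mechanical position operator in extended systems, Phys. Rev. Lett.
80 (1998).
\bibitem{Rue} D. Ruelle, Ergodic theory of differentiable dynamical systems, Publ. Math. IH\'ES 50
(1979).
\end{thebibliography}

\end{document}
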